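# Exact nonconvex quadratic optimization with ball and linear constraints when few constraints are decisive

Claude

*Autonomous unpublished manuscript*

**Abstract** The branch and bound algorithm of Beck and Pan minimizes a nonconvex quadratic over a ball under $M$ further ball, out-of-ball and linear constraints. Its tree can have about $2^{M+2}$ nodes, but it is small if the right constraints come first. We show that these constraints need not be known. Call a set of constraints *decisive* if every optimal solution of the relaxation it defines satisfies the omitted constraints strictly. We give a deterministic algorithm that always solves the problem globally within $2^M\mathrm{poly}(S)$ steps, where $S$ is the input size. If some unknown set of $k$ constraints is decisive with margin $\gamma$, it needs only $2^{O(k^2)}\log^{O(k)}(4/\gamma)\,\mathrm{poly}(S)$ steps, for any dimension and any Hessian. If the $M$ constraints are linear and the Hessian has $\nu$ negative eigenvalues, the bound is $(2^kS)^{O(\nu+1)}$, with no margin assumption. In contrast, computing the smallest size of a decisive set is W[1]-hard already for $\nu=1$.

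**Keywords** Nonconvex quadratic programming · Trust region subproblem · Branch and bound · Parameterized complexity · Rational approximation

## 1 Introduction

We study the problem

$$
\text{(P)}\qquad
\begin{array}{ll}
\min_{x\in\mathbb R^n} & q(x)\equiv x^TQx+b^Tx\\
\text{s.t.} & f_i(x)\equiv \rho_i\|x\|^2+a_i^Tx+\beta_i\le 0,\quad i=0,1,\dots,M,
\end{array}
$$

where $Q$ is symmetric and $f_0(x)=\|x\|^2-1$. Depending on the sign of $\rho_i$, constraint $i$ is a ball, out-of-ball or linear constraint. For $M=0$ this is the trust region subproblem, whose global and local minimizers can all be computed efficiently [17, 18]. In general (P) is NP-hard, even with linear $f_1,\dots,f_M$ and a single negative eigenvalue [21].

Exact methods for (P) enumerate active sets. Hsia and Sheu [14] did so for a fixed number of linear constraints. The algorithm of Bienstock and Michalka [5] is polynomial when there are boundedly many ball and out-of-ball constraints and few faces of the polyhedron meet the balls. Beck and Pan [3] arranged the enumeration as a branch and bound tree with one layer per constraint. Their main theorem [3, Theorem 3.1] gives correctness with at most $2^{M+2}-1$ nodes. They noted that the search ends early if the right constraints are placed first, and they left open how to predict these constraints [3, Sect. 3.1].

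Suppose that $k$ well-chosen constraints would suffice. The known ways to exploit this have a cost whose exponent grows with $k$ or $n$:

- Trying all choices costs about $M^k$.
- Reweighting the constraints in the manner of Clarkson [8] uses samples whose size grows with $n$, and the sampled problems must still be solved by enumeration.
- Subdividing the concave directions, as in Vavasis [24] and Del Pia [9], costs a power of the inverse accuracy that grows with the number of those directions.

In this paper we give an exact algorithm for (P) that exploits a good choice of $k$ constraints without being told of it. Its cost is

$$2^{O(k^2)}\log^{O(k)}(4/\gamma)\,\mathrm{poly}(S),$$

where $\gamma$ is the margin defined in Sect. 2 and the degree of the polynomial is an absolute constant. This is $2^{O(k^2)}\mathrm{poly}(S)$ whenever $\log_2(4/\gamma)\le S^{1/k}$, and also whenever $1/\gamma$ is polynomially bounded. For linear $f_1,\dots,f_M$ and a fixed number of negative eigenvalues we obtain $2^{O(k)}\mathrm{poly}(S)$ without any margin assumption. To our knowledge no bounds of this kind were known. We do not lower the worst-case bound $2^M$, which our algorithm also meets.

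The idea is to let the Lagrange multipliers depend on at most $k+O(1)$ parameters of the point $x$. We show that a refutation using $k$ constraints yields multipliers that are polynomials in these parameters, of degree only polylogarithmic in the accuracy. Searching for polynomial multipliers on *all* constraints is a convex problem, so no choice of constraints is ever made.

Several ingredients are borrowed. Lifting $\|x\|^2$ to a new variable is classical; see Burer [7]. Moving to the sphere along eigenvectors underlies the dimension conditions of [2, 15]. Polynomial multipliers are familiar from [6, 16], and certificates that hold piece by piece appear in [1]. We glue pieces with Newman's rational approximation [19], much as Beigel, Reingold and Spielman [4] combine threshold functions. What is new is the degree bound of Lemma 4.4 and its use as a substitute for ordering the constraints.

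Section 2 fixes the model. Section 3 gives the algorithm and the main theorem, assuming a refutation test, and shows that the best order is hard to compute. Section 4 constructs the test. Section 5 removes the margin for the extended trust region subproblem.

**Notations** $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbb B$ is the closed unit ball, $[M]=\{1,\dots,M\}$, and $t^+=\max\{t,0\}$. All constants implied by $O(\cdot)$ and $\mathrm{poly}(\cdot)$ are absolute.

## 2 The model

The data are rational, of total bit size $S$. After multiplying each function by a positive number, we assume

$$\|Q\|+\|b\|\le1,\qquad |\rho_i|+\|a_i\|+|\beta_i|\le 1\quad(i\in[M]).$$

Thus $|q|\le1$ on $\mathbb B$. The optimal value of (P) is denoted by $V$.

For $E\subseteq\{0,\dots,M\}$, let $(\mathrm P_E)$ be the problem of minimizing $q$ subject only to $f_i(x)=0$ for $i\in E$. It reduces to minimizing a quadratic over a sphere or an affine space. Its local minimizers are therefore either at most two points, or a connected set on which $q$ is constant [3, Sect. 4]. We use the oracle of [3], which returns the whole set in the first case and one of its points in the second.

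A *step* is a bit operation or an oracle call. As in [3], a call includes evaluating and comparing the functions of (P) at the points returned.

The following lemma is essentially contained in the proof of [3, Theorem 3.1].

**Lemma 2.1** *Let (P) be feasible, and let $A$ contain every index that is active at some optimal solution. Then the oracle returns an optimal solution of (P) for some $E\subseteq A$.*

*Proof* Take an optimal $x^*$ whose active set $E$ is maximal under inclusion. Then $x^*$ is a local minimizer of $(\mathrm P_E)$. If these local minimizers are finitely many, $x^*$ is returned. Otherwise they form a connected set on which $q=V$. The function $\max_{i\notin E}f_i$ is negative at $x^*$. It cannot vanish on this set, since a zero would be an optimal solution with a larger active set. Hence every point of the set is optimal for (P). □

**Definition 2.1** A set $B\subseteq[M]$ is **decisive** if the relaxation

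$$\min\{q(x):x\in\mathbb B,\ f_i(x)\le0\ \ (i\in B)\}$$

is feasible and each of its optimal solutions satisfies $f_j(x)<0$ for all $j\in[M]\setminus B$. In that case the relaxation has value $V$. A number $\gamma\in(0,1]$ is a **margin** of $B$ if, for all $x\in\mathbb B$,

$$q(x)\le V+\gamma,\quad f_i(x)\le\gamma\ \ (i\in B)\quad\Longrightarrow\quad f_j(x)\le-\gamma\ \ (j\in[M]\setminus B).\tag{2.1}$$

By compactness, every decisive set has a margin. If (P) is feasible, then $[M]$ is decisive. If the ball and a decisive set of size $k$ are placed first, the algorithm of [3] stops after those $k+1$ layers. A decisive set contains the constraints of $[M]$ that are active at the optimum, but it may also need inactive ones that cut off other basins.

*Example 2.1* Minimize $-(x_1+0.1)^2$ over $\mathbb B\subset\mathbb R^M$ subject to $x_1\le1/2$ and $x_i\le1/M$ for $i\ge2$. The optimum is $(-1,0,\dots,0)$, and the inactive constraint $x_1\le 1/2$ is decisive on its own. All $2^M$ faces meet the ball, so [5] visits them all. The tree of [3] is also exponential if $x_1\le1/2$ comes last.

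## 3 The main algorithm

The algorithm rests on the following test, which is constructed in Sect. 4.

**Proposition 3.1** *There is a deterministic procedure $\mathrm{Test}(k,\ell)$, for integers $k,\ell\ge1$, with the following properties. Its input is a list of functions $g_i(x)=x^TQ_ix+a_i^Tx+\beta_i$, $i=0,\dots,m$, with rational coefficients of total size $S$. Here $\|Q_i\|+\|a_i\|\le1$ and $|\beta_i|\le2$, and $Q_1,\dots,Q_m$ are multiples of the identity.*

1. *If it refutes the list, then no $x\in\mathbb B$ satisfies $g_i(x)\le0$ for all $i$.*
2. *It refutes the list whenever some $B\subseteq[m]$ with $|B|\le k$ satisfies $\max_{i\in B\cup\{0\}}g_i\ge2^{-\ell}$ on $\mathbb B$.*
3. *It uses $(2^k\ell)^{O(r+1)}\mathrm{poly}(S)$ bit operations, where $r=k+2$. If $g_1,\dots,g_m$ are affine and $Q_0$ has $\nu$ negative eigenvalues, one may take $r=\min\{\nu,k+2\}$.*

Fix $k$ and $\ell$. For a threshold $\theta\in[-1,1]$, let $A(\theta)$ be the set of those $j\in[M]$ for which $\mathrm{Test}(k+1,\ell)$ does **not** refute the list

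$$q-\theta,\ f_1,\ \dots,\ f_M,\ -f_j .$$

This is our prediction of the active constraints.

**Lemma 3.1**

1. *If $\theta\ge V$, then $A(\theta)$ contains every $j\in[M]$ that is active at some optimal solution.*
2. *Let $B$ be decisive with $|B|\le k$ and margin $\gamma\ge2^{1-\ell}$. If $\theta\le V+2^{-\ell}$, then $A(\theta)\subseteq B$.*

*Proof* (1) An optimal solution with $f_j=0$ makes every function in the list nonpositive.

(2) Let $j\notin B$. Suppose that $x\in\mathbb B$ satisfies $q(x)-\theta<2^{-\ell}$ and $f_i(x)<2^{-\ell}$ for $i\in B$. Then (2.1) gives $-f_j(x)\ge\gamma\ge2^{-\ell}$. So Proposition 3.1(2) applies to the at most $k+1$ functions $f_i$ $(i\in B)$ and $-f_j$. □

Put $r_k=\min\{\nu,k+3\}$ if $f_1,\dots,f_M$ are affine, where $\nu$ is the number of negative eigenvalues of $Q$. Otherwise put $r_k=k+3$. The *price* of the pair $(k,\ell)$ is $(2^k\ell)^{r_k+1}$.

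**Algorithm SE (screen and enumerate)**

Go through the pairs $(k,\ell)$ in order of nondecreasing price. For each pair perform one round:

1. If $|A(-1)|>k$, end the round.
2. If $|A(1)|\le k$, set $\theta=1$. Otherwise find, by bisection on the grid $2^{-\ell}\mathbb Z\cap[-1,1]$, a value $\theta$ with $|A(\theta)|\le k<|A(\theta+2^{-\ell})|$.
3. Call the oracle for every $E\subseteq A(\theta)\cup\{0\}$. Let $\hat x$ be the best returned point that is feasible for (P), if there is one.
4. If $q(\hat x)\le\theta$, stop and output $\hat x$.

In alternate steps, call the oracle for all $E\subseteq\{0,\dots,M\}$. If this enumeration finishes first, output its best feasible point, or report infeasibility if it found none.

The bisection needs no monotonicity, since it only maintains two grid points with opposite outcomes.

**Theorem 3.1**

1. *On every instance, Algorithm SE returns a global optimal solution of (P) or correctly reports infeasibility, within $2^M\mathrm{poly}(S)$ steps.*
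2. *If (P) has a decisive set of size at most $k\ge1$ with margin $\gamma$, then the algorithm stops within*
$$2^{O(k^2)}\log_2^{O(k)}(4/\gamma)\,\mathrm{poly}(S)$$
*steps. It is not given the set, $k$ or $\gamma$.*
3. *If in addition $f_1,\dots,f_M$ are affine and $Q$ has $\nu$ negative eigenvalues, then it stops within $\big(2^k\log_2(4/\gamma)\big)^{O(\nu+1)}\mathrm{poly}(S)$ steps.*

*Proof* If a round stops, then $V\le q(\hat x)\le\theta$. By Lemmata 3.1(1) and 2.1, an optimal solution was returned in its third step, so $\hat x$ is optimal. The full enumeration is correct by Lemma 2.1 and makes $2^{M+1}$ calls. This proves (1).

Now consider the round $(k,\ell)$ with $\ell=\lceil\log_2(2/\gamma)\rceil$. By Lemma 3.1(2), $|A(\theta)|\le k$ for all $\theta\le V+2^{-\ell}$. As $V\ge-1$, the round passes its first step. In the second step, either $\theta=1\ge V$, or $|A(\theta+2^{-\ell})|>k$, which forces $\theta>V$. In both cases Lemmata 3.1(1) and 2.1 give $q(\hat x)=V\le\theta$, so the round stops.

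Let $C$ be the price of this round. At most $C\log_2C$ pairs have price at most $C$. A round $(k',\ell')$ makes $O(\ell' M)$ tests and at most $2^{k'+1}$ oracle calls. By Proposition 3.1(3), each of these rounds therefore takes $C^{O(1)}\mathrm{poly}(S)$ steps. Since $C\le(2^k\log_2(4/\gamma))^{r_k+1}$, parts (2) and (3) follow. □

*Remark* For $\gamma\ge S^{-c}$ with fixed $c$, the bound in (2) is $2^{O(k^2)}\mathrm{poly}(S)$. This follows from the inequality $(\ln S)^a\le a^aS$, valid for integers $a\ge1$.

The test also competes with the best $k$ layers of the tree when no small decisive set exists. Put

$$V_B(\epsilon)=\min\{q(x):x\in\mathbb B,\ f_i(x)\le\epsilon\ \ (i\in B)\}.$$

**Corollary 3.1** *Let (P) be feasible and $\epsilon=2^{-\ell}$. In $(2^k\ell)^{O(k)}\mathrm{poly}(S)$ bit operations one can compute a lower bound $\theta<V$ such that $\theta>V_B(\epsilon)-2\epsilon$ for all $B$ with $|B|\le k$.*

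*Proof* $\mathrm{Test}(k,\ell)$ refutes the list $q-\theta,f_1,\dots,f_M$ whenever $\theta\le V_B(\epsilon)-\epsilon$ for such a set $B$, and only if $\theta<V$. So it refutes at $\theta=-2$ and not at $\theta=1$. Bisection finds a $\theta$ that is refuted while $\theta+\epsilon$ is not. □

### 3.1 Ordering the constraints

Algorithm SE never identifies a smallest decisive set. Doing so is intractable unless FPT $=$ W[1].

**Proposition 3.2** *Deciding whether (P) has a decisive set of size at most $k$ is W[1]-hard with parameter $k$. This holds even if $f_1,\dots,f_M$ are affine and $\nu=1$.*

*Proof* We reduce from Multicolored Clique with $h\ge3$ colors, which is W[1]-hard [11]. Let $c(v)$ be the color of vertex $v$, assume that edges join different colors, and put $k=h+\binom h2$.

Use one coordinate $(v,c)$ for each vertex $v$ and each color $c\ne c(v)$. The vector of a vertex $v$ has entry $-1$ at all coordinates $(v,c)$. The vector of an edge $vv'$ has entry $1$ at $(v,c(v'))$ and at $(v',c(v))$. All other entries are zero. In $k$ new coordinates, add the $k+1$ vectors $e_1,\dots,e_k,-\sum_i e_i$.

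The $k$ vectors of a multicolored clique sum to zero. Conversely, consider a vanishing convex combination of at most $k$ vectors. It cannot use the added vectors. With an edge it contains both endpoints, and with a vertex it contains an incident edge to every other color. Thus it contains exactly one vertex per color and one edge per pair of colors, and these form a clique.

If the convex hull of at most $k$ of the vectors misses the origin, its distance from the origin is at least $d=(2k)^{-k}$. Indeed, the squared distance is a ratio of two positive integer Gram determinants, and the denominator is at most $(4k)^{k-1}$ by Hadamard's inequality.

Now minimize $-(t+0.1)^2$ over $(t,u)\in\mathbb B$ subject to

$$a^Tu+\tfrac d{10}\big(t+\tfrac12\big)\le0\qquad\text{for each of the vectors }a .$$

Any set of vectors whose convex hull contains the origin forces $t\le-1/2$. The corresponding relaxation then has the unique optimum $(-1,0)$, of value $-0.81$, where no linear constraint is active. Such a set is therefore decisive, and the added vectors show that $V=-0.81$.

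For any other set of at most $k$ vectors, some unit vector $e$ has $a^Te\le-d$ for all its members. Then $(0.9,\,0.14e)$ is feasible for the relaxation and has value $-1$, so the set is not decisive. □

## 4 The inner test

This section proves Proposition 3.1. Put $\varepsilon=2^{-\ell}/20$.

### 4.1 Reduction to few parameters

In polynomial time one can compute a rational matrix $\tilde U$ and a rational diagonal matrix $\Lambda=\mathrm{diag}(\lambda_1\le\dots\le\lambda_n)$ such that, for some orthogonal $U$,

$$\|\tilde U-U\|\le\varepsilon,\qquad \|U^TQ_0U-\Lambda\|\le\varepsilon$$

(see, e.g., [9, 20]). If $Q_0$ has $\nu$ negative eigenvalues, replace $\lambda_j$ by $\lambda_j^+$ for $j>\nu$. This changes $\Lambda$ by at most $\varepsilon$.

Obtain $\tilde g_i$ from $g_i$ by replacing $Q_0$ with $\Lambda$, replacing $a_i$ with $\tilde U^Ta_i$, and lowering the constant by $5\varepsilon$. Then

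$$g_i(Ux)-10\varepsilon\le\tilde g_i(x)\le g_i(Ux)\qquad(x\in\mathbb B),\tag{4.1}$$

and each $\tilde g_i$ is $6$-Lipschitz on $1.5\,\mathbb B$.

We next pass to a system in variables $\omega\in\Omega=[-1,1]^r$ and $u\in\mathbb R^N$, of the form

$$
\begin{aligned}
G_0&=c_0(\omega)+\alpha_0^Tu+\textstyle\sum_j\kappa_ju_j^2,\\
G_*&=c_*(\omega)+\|u\|^2,\\
G_i&=c_i(\omega)+\alpha_i^Tu\qquad(i\in[m]),
\end{aligned}\tag{4.2}
$$

where $\kappa_j\ge0$ and all $c_i$ are polynomials of degree at most two. There are three cases.

- **(a)** If $g_1,\dots,g_m$ are affine and $\nu\le k+2$, write $x=(\omega,u)$ with $\omega\in\mathbb R^\nu$. Put $G_i=\tilde g_i$ and $G_*=\|x\|^2-1$.
- **(b)** Otherwise, if $n\le k$, do the same with $\omega=x$ and $N=0$.
- **(c)** Otherwise write $x=(v,u)$ with $v\in\mathbb R^{k+1}$, and let $\omega=(v,s)$ with a new scalar $s$. With $Q_i=\rho_iI$ for $i\in[m]$ and $\rho_0=\lambda_{k+1}$, put
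$$G_i=\tilde g_i(x)+\rho_i\,(s-\|x\|^2)\quad(0\le i\le m),\qquad G_*=\|x\|^2-s .$$
Here $G_0$ is concave in $v$ and convex in $u$.

In each case the number $r$ of parameters is at most the value in Proposition 3.1(3).

**Lemma 4.1**

1. *If all $g_i$ are nonpositive at a point of $\mathbb B$, then all functions (4.2) are nonpositive at a point of $\Omega\times[-1,1]^N$.*
2. *If $B$ is as in Proposition 3.1(2), then*
$$\max_{i\in B\cup\{0,*\}}G_i\ge\varepsilon\quad\text{on }\Omega\times\mathbb R^N.\tag{4.3}$$

*Proof* Part (1) follows from (4.1), with $s=\|x\|^2$ in case (c).

For (2), suppose that $G_i<\varepsilon$ at some $(\omega,u)$ for all $i\in B\cup\{0,*\}$. We find $x'$ with $\|x'\|^2\le1+\varepsilon$ and $\tilde g_i(x')\le3\varepsilon$ for $i\in B\cup\{0\}$. In cases (a) and (b), take $x'=x$.

In case (c), since $|B|\le k$, there is a nonzero direction in the $v$-coordinates along which every $G_i$, $i\in B$, is constant. Keep $s$ fixed. As $\|x\|^2<s+\varepsilon$, the line through $x$ in this direction meets the sphere of squared radius $s+\varepsilon$ on both sides of $x$. By concavity, $G_0<\varepsilon$ at one of the two intersection points, which we call $x'$. There $\tilde g_i=G_i+\rho_i\varepsilon\le3\varepsilon$.

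Projecting $x'$ onto $\mathbb B$ moves it by at most $\varepsilon/2$. By (4.1) we obtain a point of $\mathbb B$ where $g_i\le16\varepsilon<2^{-\ell}$ for all $i\in B\cup\{0\}$. This is a contradiction. □

For a vector $w=(\sigma_0,\sigma_*,\sigma_1,\dots,\sigma_m,\tau_1,\dots,\tau_N)$, and with $\alpha_*=0$, define

$$p_0=\sum_i\sigma_ic_i(\omega)-\sum_j\tau_j,\qquad
p_j(t)=(\sigma_0\kappa_j+\sigma_*)t^2+\Big(\sum_i\sigma_i\alpha_{ij}\Big)t+\tau_j\quad(j\in[N]).$$

Then

$$\sum_i\sigma_iG_i(\omega,u)=p_0+\sum_jp_j(u_j).\tag{4.4}$$

We call $\sigma_i$, $p_0$ and $p_j(t)$ the *forms* of $w$. They are linear in $w$.

**Definition 4.1** A **certificate** is a polynomial map $\omega\mapsto w(\omega)$ all of whose forms are positive for $\omega\in\Omega$ and $t\in[-1,1]$.

By (4.4) and Lemma 4.1(1), a certificate shows that the system $g_i\le0$ has no solution in $\mathbb B$.

### 4.2 Certificates of low degree

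In this subsection we assume (4.3) for a set $B$ with $|B|\le k$. Put

$$R=\max\{n+1,\,m,\,1/\varepsilon\},\qquad L=\log_2R,\qquad\eta=R^{-10},\qquad\delta=R^{-11}.$$

The coefficients in (4.2) are bounded by $R$. Hence $|c_i|\le R^4$ on $\Omega$, and $\|\alpha_i\|\le R^2$.

For $E\subseteq B$ and $\mu>0$, let $u_E(\omega,\mu)$ be the minimizer in $u$ of $G_0+\mu G_*+\eta^{-1}\sum_{i\in E}G_i^2$. Explicitly,

$$u_E=-(H_E+\mu I)^{-1}\Big(\tfrac12\alpha_0+\eta^{-1}\sum_{i\in E}c_i(\omega)\alpha_i\Big),\qquad
H_E=\mathrm{diag}(\kappa)+\eta^{-1}\sum_{i\in E}\alpha_i\alpha_i^T\succeq0 .$$

Define the vector $w_E(\omega,\mu)$ by

$$\sigma_0=1,\qquad\sigma_*=\mu,\qquad\sigma_i=2\eta^{-1}G_i(\omega,u_E)\ \ (i\in E),\qquad\tau_j=(\kappa_j+\mu)(u_E)_j^2,$$

with $\sigma_i=0$ for $i\in[m]\setminus E$. Stationarity of $u_E$ gives

$$p_j(t)=(\kappa_j+\mu)\big(t-(u_E)_j\big)^2\ge0.\tag{4.5}$$

Finally, put

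$$h_E(\omega,\mu)=\eta\mu-\eta/\mu-G_*\big(\omega,u_E(\omega,\mu)\big).$$

For fixed $\mu$, both $w_E$ and $h_E$ are polynomials in $\omega$ of degree at most four.

**Lemma 4.2** *For every $\omega\in\Omega$ there are $E\subseteq B$ and $\mu\in[R^{-20},R^{20}]$ such that $h_E(\omega,\mu)=0$, and such that $w_E(\omega,\mu)$ has all $\sigma_i\ge0$ and $p_0\ge\varepsilon/2$.*

*Proof* Let $u(\mu)$ minimize $G_0+\mu G_*+\eta^{-1}\sum_{i\in B}(G_i^+)^2$. By strong convexity it is continuous in $\mu>0$. Comparison with $u=0$ gives $\mu\|u(\mu)\|^2\le R^2\|u(\mu)\|+R^{19}$, so $\|u(R^{20})\|\le1$. Hence $\eta\mu-\eta/\mu-G_*(\omega,u(\mu))$ is positive at $\mu=R^{20}$. It is negative at $\mu=R^{-20}$, because $G_*\ge-R^4$.

Let $\mu$ be a zero between these values, and let $E=\{i\in B:G_i(\omega,u(\mu))>0\}$. By stationarity, $u(\mu)=u_E(\omega,\mu)$. Thus $h_E=0$ and all $\sigma_i\ge0$.

Evaluate all functions at $u_E$, and let $\Gamma=\max_{i\in B\cup\{*\}}G_i^+$. From $G_*=\eta\mu-\eta/\mu$ we get

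$$\mu G_*=\eta\mu^2-\eta\ge\eta^{-1}(G_*^+)^2-\eta .$$

So (4.4) and (4.5) yield

$$p_0=G_0+\mu G_*+2\eta^{-1}\sum_{i\in E}G_i^2\ \ge\ G_0-\eta+\eta^{-1}\Gamma^2 .$$

If $G_0\ge\varepsilon$, we are done. Otherwise $\Gamma\ge\varepsilon\ge1/R$ by (4.3). Since $\|u_E\|\le1+\|u_E\|^2\le1+R^4+\Gamma$, we have

$$G_0\ge-R^7-R^2\Gamma\ge-(R^9+R^3)\Gamma^2 .$$

Therefore $p_0\ge(R^{10}-R^9-R^3)\Gamma^2-\eta\ge1$. □

The multiplier $\mu$ is an algebraic function of $\omega$, and its degree can grow with $n$. The next lemma replaces it locally by a rational function of degree $O(L)$.

Call $w$ **$\delta'$-admissible** at $\omega$ if

$$\sigma_0=1,\qquad \sigma_i\ge-\delta'\ \text{ for all } i,\qquad p_j(t)\ge-\delta'\ \ (j\in[N],\ |t|\le1),\qquad p_0\ge\varepsilon/2-\delta'.$$

**Lemma 4.3** *Let $E\subseteq B$ and $\mu_0\in[R^{-20},R^{20}]$. There are a rational map $\hat w(\omega)$ with $\sigma_0\equiv1$, and at most $k+3$ rational functions, called guards, with the following properties.*

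1. *They have a common denominator, and all numerators and the denominator have degree $O(L)$. On $\Omega$, the denominator lies between $2^{-O(L^2)}$ and $2^{O(L^2)}$, and the guards and the entries of $\hat w$ have absolute value at most $2^{O(L^2)}$.*
2. *If all guards are at least $-\delta$ at $\omega\in\Omega$, then $\hat w(\omega)$ is $2\delta$-admissible.*
3. *If $(E,\mu)$ is given by Lemma 4.2 at $\omega$ and $\mu_0\le\mu\le1.01\mu_0$, then all guards are nonnegative at $\omega$.*

*Proof* Fix $\omega\in\Omega$. Diagonalizing $H_E$, with eigenvalues $\chi_l\ge0$, gives

$$\partial_\mu h_E=\eta+\frac\eta{\mu^2}+\sum_l\frac{2\pi_l(\omega)^2}{(\mu+\chi_l)^3}$$

for some real polynomials $\pi_l$. Put

$$A=\mu_0\,\partial_\mu h_E(\omega,\mu_0),\qquad
\Theta(z)=\frac{h_E(\omega,\mu_0(1+z))-h_E(\omega,\mu_0)}{A},\qquad
y(\omega)=-\frac{h_E(\omega,\mu_0)}A .$$

Then $A$ is a polynomial in $\omega$ of degree at most four. On $\Omega$ we have $2\eta\le A\le R^{O(1)}$ and $|y(\omega)|\le R^{O(1)}$.

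*Inverting $\Theta$.* Replacing $\mu_0$ by $\mu_0(1+z)$ multiplies each nonnegative term of $\partial_\mu h_E$ by a factor $(1+\xi z)^{-e}$, with $0\le\xi\le1$ and $0\le e\le3$. Hence, for complex $|z|\le0.1$,

$$|\Theta'(z)-1|\le0.9^{-3}-1<0.4 .$$

For $|y|\le0.06$, the map $z\mapsto y+z-\Theta(z)$ is therefore a contraction of the disc $|z|\le0.1$. Its fixed point $\zeta(y)$ is the unique solution of $\Theta(z)=y$ in that disc. As a uniform limit of iterates, $\zeta$ is holomorphic for $|y|<0.06$, and it is real for real $y$.

*Truncation.* The function

$$W(y)=w_E\big(\omega,\mu_0(1+\zeta(y))\big)=\sum_{e\ge0}W_ey^e$$

is holomorphic for $|y|<0.06$. It is bounded there by $R^{O(1)}$, because $\mathrm{Re}\,\mu\ge0.9R^{-20}$. Cauchy's estimate gives $\|W_e\|\le R^{O(1)}(0.06)^{-e}$.

Choose $K=O(L)$ so large that, for real $|y|\le0.03$, truncating the series after order $K$ changes every form by at most $\delta$. Define

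$$\hat w(\omega)=\sum_{e\le K}W_e\,y(\omega)^e .$$

Its entries are bounded by $R^{O(K)}=2^{O(L^2)}$ on all of $\Omega$. The guards are

$$0.02\pm y(\omega),\qquad\sigma_i+\delta\ \ (i\in E),\qquad p_0-\varepsilon/2+\delta,$$

where the forms are those of $\hat w(\omega)$.

*Proof of (1).* The Taylor coefficients of $w_E(\omega,\mu_0(1+z))$ in $z$ are polynomials in $\omega$ of degree at most four. So are the products $A\Theta_e$, where $\Theta(z)=z+\sum_{e\ge2}\Theta_ez^e$. By induction from

$$\zeta=y-\sum_{e\ge2}\Theta_e\zeta^e,$$

the coefficient of $y^e$ in $\zeta^j$ is a polynomial of degree at most $e-j$ in $\Theta_2,\Theta_3,\dots$. Thus $A^eW_e$ is a polynomial in $\omega$ of degree at most $4e+4$. Consequently $A^{2K}$ is a common denominator for $\hat w$ and the guards, with numerators of degree at most $8K+6$. The size bounds follow from those above.

*Proof of (2).* Here $|y(\omega)|\le0.03$, so the forms of $\hat w$ are within $\delta$ of those of $W(y(\omega))$. The latter vector equals $w_E(\omega,\mu)$ for a real $\mu>0$. By (4.5), $\hat w$ therefore has $\sigma_*\ge-\delta$ and $p_j(t)\ge-\delta$ for $j\in[N]$. Its entries $\sigma_i$ with $i\in[m]\setminus E$ vanish, and the guards control the remaining forms.

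*Proof of (3).* Write $\mu=\mu_0(1+z)$ with $0\le z\le0.01$. Since $h_E(\omega,\mu)=0$, we have $y(\omega)=\Theta(z)$. Hence $|y(\omega)|\le0.014$ and $W(y(\omega))=w_E(\omega,\mu)$. Lemma 4.2 and the choice of $K$ now show that the guards are nonnegative. □

**Lemma 4.4** *Under (4.3), there is a certificate of degree at most $D=(2^kL)^{O(1)}$ whose forms are all at least $3$ on $\Omega\times[-1,1]$. Its coefficients have absolute value at most $2^{(r+1)D}$.*

*Proof* A *piece* is a pair $(E,\mu_0)$, where $E\subseteq B$ and $\mu_0\in[R^{-20},R^{20}]$ has the form $1.01^eR^{-20}$ with $e$ an integer. There are $\Pi=O(2^kL)$ pieces. Let $\hat w_a$ be the map of Lemma 4.3 for piece $a$. Let $T=2^{O(L^2)}$, $T\geq 1$, bound the absolute values of all guards and all forms of these maps.

*A rational step function.* Let $J=O(L^2)$ be the least integer with $2^J\delta\ge T$. For a positive integer $F$, put

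$$P(t)=\prod_{j=0}^J(t+2^j\delta)^F,\qquad\psi(t)=\frac{P(t)^2}{P(t)^2+P(-t)^2}.$$

The denominator of $\psi$ is at least $P(0)^2$. Also $0\le\psi\le1$, and $\psi(t)\ge1/2$ for $t\ge0$. If $-T\le t\le-\delta$, then $2^j\delta\le|t|\le2^{j+1}\delta$ for some $j\le J$. This gives $|P(t)|\le3^{-F}P(-t)$, so $\psi(t)\le9^{-F}$.

*Gluing.* Let $\phi_a(\omega)$ be the product of the values of $\psi$ at the guards of piece $a$, and set

$$w(\omega)=\frac{\sum_a\phi_a(\omega)\hat w_a(\omega)}{\sum_a\phi_a(\omega)}.$$

By Lemmata 4.2 and 4.3(3), $\sum_a\phi_a\ge2^{-k-3}$ on $\Omega$. By Lemma 4.3(2), at each $\omega$ every piece is either $2\delta$-admissible or has $\phi_a\le9^{-F}$. Choose $F=O(k+L^2)$ such that

$$2^{k+3}\,\Pi\,9^{-F}(T+1)\le\delta .$$

The forms are linear in $w$, so $w(\omega)$ is $3\delta$-admissible for every $\omega\in\Omega$.

*Strict positivity.* Add $4\delta$ to every $\sigma_i$ with $i\ne0$, and add $8R^2\delta$ to every $\tau_j$. Then all $\sigma_i\ge\delta$. For $j\in[N]$ and $|t|\le1$,

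$$p_j(t)\ge-3\delta-4R^2\delta+8R^2\delta\ge\delta,$$

and

$$p_0\ge\varepsilon/2-(3+8R^5+8R^3)\delta\ge\delta .$$

*Clearing denominators.* By Lemma 4.3(1), each value of $\psi$ at a guard is a quotient of polynomials in $\omega$ of degree $O(FJL)$. On $\Omega$, its denominator lies between $2^{-O(FJL^2)}$ and $2^{O(FJL^2)}$.

Let $Z$ be the product of all these denominators and of the denominators of all $\hat w_a$. Put $\Delta=Z\sum_a\phi_a$. The product has at most $(k+4)\Pi$ factors. Hence $\Delta$ and $\Delta w$ are polynomial, of degree $(2^kL)^{O(1)}$, and $|\log_2\Delta|\le(2^kL)^{O(1)}$ on $\Omega$.

A constant multiple of $\Delta w$ therefore has all forms at least $3$, and is bounded on $\Omega$ by $2^{(2^kL)^{O(1)}}$. Expanding it in products of Chebyshev polynomials gives the bound on the coefficients, after enlarging $D$. □

### 4.3 Computing a certificate

*Proof of Proposition 3.1* The number $D$ depends only on $k$ and $L$, not on $B$. A polynomial map $w(\omega)$ of degree at most $D$ has at most $(m+N+2)(D+1)^r$ coefficients.

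Let $\mathcal K$ be the convex set of coefficient vectors with entries bounded by $2^{(r+1)D}+1$ and with all forms at least $2$ on $\Omega\times[-1,1]$. If a set $B$ as in part (2) exists, Lemmata 4.1 and 4.4 show that $\mathcal K$ contains a cube of side $(D+1)^{-r}R^{-O(1)}$.

We run the central-cut ellipsoid method [12, Theorem 3.2.1] on $\mathcal K$. A rational query vector that violates the coefficient bound is cut off directly. For any other query, each of the $m+2N+3$ or fewer forms is a polynomial of degree at most $D+2$ in at most $r+1$ variables.

We decide whether each form is at least $1$ on its box. For this we use Renegar's theorem [22, Theorem 1.1]: an existential sentence over the reals with $s$ integer polynomials of degree at most $d$ in $v$ variables can be decided in $(sd)^{O(v)}$ bit operations, times a polynomial in the coefficient size. There are two outcomes.

- If all forms are at least $1$, the query is a certificate and we refute the list.
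- Otherwise some form is below $1$ somewhere. We repeatedly bisect the box, keeping a part in which this form takes a value below $1$. The form has a Lipschitz constant of polynomial bit size. So after polynomially many bisections, its value at the center of the part is below $2$. Requiring this value to be at least $2$ is a linear inequality in the coefficients. It holds on $\mathcal K$ and is violated by the query.

If the volume of the ellipsoid falls below that of the cube, we stop without refuting. We also stop without refuting if a cut has the form $0\ge2$, since then $\mathcal K$ is empty.

Part (1) holds because we refute only with a certificate. Part (2) holds because $\mathcal K$ then contains the cube.

Since $r\le k+2$, the total work is $(2^kL)^{O(r+1)}\mathrm{poly}(S)$. Finally, $L=O(\ell\ln(2S))$. For an integer $a=O(r+1)$,

$$(\ln 2S)^a\le 2Sa^a\le2^{O(k(r+1))}S .$$

This gives part (3). □

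## 5 Application to the extended trust region subproblem

Now let $f_1,\dots,f_M$ be affine. In this case the margin cannot be too small.

**Lemma 5.1** *If $f_1,\dots,f_M$ are affine, then every decisive set has a margin $\gamma\ge2^{-\mathrm{poly}(S)}$.*

*Proof* Call a real algebraic number *short* if its degree and logarithmic height are at most $\mathrm{poly}(S)$. We use three standard consequences of the height inequalities. A difference of two short numbers is short. The value at a short number of a rational function of polynomial degree and coefficient size is short. A nonzero short number has absolute value at least $2^{-\mathrm{poly}(S)}$.

*The optimal values are short.* Let $X$ be a polyhedron defined by some of the inequalities $\pm f_i\le0$, and let $x$ minimize $q$ on $X\cap\mathbb B$. Parametrize the affine space of the linear constraints active at $x$ as $x_0+Zy$. Here the data are rational of polynomial size, $Z$ has full column rank, and $Z^Tx_0=0$.

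If this space is a point or $\|x_0\|=1$, then $x=x_0$. Otherwise the minimum is a stationary value in $y$ of $q+\mu f_0$, for some multiplier $\mu$. One of three things holds:

- $\mu=0$;
- $\det Z^T(Q+\mu I)Z=0$;
- $\mu$ solves $\|Zy(\mu)\|^2=1-\|x_0\|^2$, where $y(\mu)$ is the unique stationary point.

Neither equation holds identically, as one sees by letting $\mu\to\infty$. So $\mu$ is short. All stationary points of a quadratic have the same value. By Cramer's rule on a maximal nonsingular subsystem, this value is a rational function of $\mu$ of polynomial size. Hence the minimum is short.

*The margin.* Let $B$ be decisive, let $j\in[M]\setminus B$, and put

$$X=\{x: f_i(x)\le0\ \ (i\in B),\ f_j(x)\ge0\}.$$

Suppose that some $x\in\mathbb B$ satisfies the premise of (2.1) but has $f_j(x)>-\gamma$. We derive a contradiction for all $\gamma$ below a threshold $2^{-\mathrm{poly}(S)}$.

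For such $\gamma$, the size bounds of linear programming [23] show that $X\ne\emptyset$. Hoffman's bound [13] gives $x'\in X$ with $\|x-x'\|\le H\gamma$, where $H\le2^{\mathrm{poly}(S)}$. The point $x_1$ of least norm in $X$ is rational of polynomial size and has $\|x_1\|\le1+H\gamma$. Hence $\|x_1\|\le1$.

Let $x''$ be the last point of the segment from $x_1$ to $x'$ that lies in $\mathbb B$. The norm is nondecreasing along this segment, so $x''^T(x'-x'')\ge0$. Therefore

$$\|x'-x''\|^2\le\|x'\|^2-\|x''\|^2\le3H\gamma .$$

It follows that $V_j=\min_{X\cap\mathbb B}q$ is at most $V+O(\gamma+\sqrt{H\gamma})$. But $V_j>V$, because $B$ is decisive, and both numbers are short. So $V_j-V\ge2^{-\mathrm{poly}(S)}$, which is the desired contradiction. □

**Theorem 5.1** *Let $f_1,\dots,f_M$ be affine, let $Q$ have $\nu$ negative eigenvalues, and suppose that (P) has a decisive set of size at most $k$. Then Algorithm SE finds a global optimal solution within $(2^kS)^{O(\nu+1)}$ steps.*

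*Proof* Combine Lemma 5.1 with Theorem 3.1(3). □

For fixed $\nu$ the bound is $2^{O(k)}\mathrm{poly}(S)$. It is polynomial as soon as some decisive set has size $O(\log S)$, whatever the number of constraints or of faces meeting the ball. For $\nu=1$, this is the same class in which Proposition 3.2 shows that the best order is hard to compute.

**Concluding remarks** The bounds above improve on full enumeration when a small decisive set exists. They leave the worst case $2^M$ unchanged. The degrees in Lemma 4.4 are large, so the algorithm is a complexity result, and we have not tested it numerically. For general (P), we do not know whether the factor $\log^{O(k)}(4/\gamma)$ can be replaced by a fixed power of $\log(4/\gamma)$.
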